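\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\usepackage[linesnumbered,vlined,boxruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Decomposable Submodular Maximization with $\Theta(N+n\log n)$ Queries,\\ with or without Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the query complexity of maximizing $F=\sum_{i=1}^N f^i$, where the $f^i$ are non-negative submodular functions on $n$ elements and a query evaluates one of them. They need not be monotone. For fixed $\eps>0$, we show that $O(N+n\log n)$ queries give a $(1/2-\eps)$-approximation without constraints. Under a cardinality constraint the same number gives $1/\e-\eps$ in general and $1-1/\e-\eps$ for monotone summands. The ratios $1/2$ and $1-1/\e$ are optimal. The constrained guarantees extend to every matroid with $\widetilde O(N+n)$ queries.

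We prove a matching $\Omega(N+n\log n)$ lower bound once $N$ exceeds a constant multiple of $n$. It holds for every constant ratio above $1/4$ without constraints, and for every constant ratio under a cardinality constraint, even when a single element is to be chosen. Thus, after a constant number of queries per summand, a sum is harder than a single function only by a logarithmic factor, and the $n\log n$ term cannot be avoided.
\end{abstract}

\section{Introduction}
In many selection problems an item is worth less when we already hold more items. A second camera in a room, for instance, reveals less than the first. Formally, write $f_S(A)=f(S\cup A)-f(S)$ for a function $f:2^E\to\mathbb{R}^+$. It is \emph{submodular} if $f_S(e)\ge f_T(e)$ whenever $S\subseteq T$ and $e\notin T$. It is \emph{monotone} if these marginals are never negative.

\paragraph{Decomposable submodular functions}
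We study $F=\sum_{i=1}^N f^i$, where every $f^i$ is non-negative and submodular on a ground set $E$ of size $n\ge2$. A \emph{query} returns $f^i(S)$ for one index $i$ and one set $S\subseteq E$, feasible or not. Let $S^*$ be an optimal feasible set and $\OPT=F(S^*)>0$. An $\alpha$-approximation returns a feasible set of expected value at least $\alpha\OPT$. We count the worst-case number of queries. In applications $N$ is a number of users or data points, and is often far larger than $n$.

\paragraph{Example (Free samples)}
A seller gives a product to a set $S$ of people for free. Customer $i$ will pay an amount that grows concavely with the number of her friends in $S$, unless she is in $S$ herself, in which case she pays nothing. Her payment $f^i(S)$ is submodular and not monotone. A single evaluation of the revenue takes $N$ queries.

\paragraph{Fast greedy algorithms}
One function can be maximized with $O(n)$ evaluations for fixed $\eps$. Double greedy achieves $1/2$ without constraints \cite{BFNS15}. Under a cardinality constraint $|S|\le k$, sampling variants of greedy achieve $1-1/\e-\eps$ for monotone functions and $1/\e-\eps$ in general \cite{BFS15,MBKVK15}. Improving $1/2$ or $1-1/\e$ by a constant takes exponentially many evaluations \cite{FMV11,NW78}. Applied to a sum, these algorithms make $O(Nn)$ queries.

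\paragraph{Sparsifiers and mini-batches}
Rafiey and Yoshida \cite{RY22} proposed replacing $F$ by a reweighted sum of few summands, and smaller such \emph{sparsifiers} followed \cite{KK24,KPS24,BCCHZ26}. Schwartzman \cite{Sch24} instead draws a fresh mini-batch in each greedy step. For monotone summands this takes $O(Nn)$ queries of preprocessing and then $\widetilde O(k^2n^2)$ more.

Both methods evaluate every sampled summand on every candidate element. A sparsifier may need $n$ summands, so even a linear-query algorithm then makes order $n^2$ queries, however cheaply the sparsifier was built.

\paragraph{Sampling elements}
We let each sampled summand point to a few elements whose addition or removal would help it, and find these by group testing. Without monotonicity a group may have a negative marginal although it contains a valuable element. Our key observation is that non-negativity bounds the number of \emph{disjoint} groups that can hide a given element. Random groups are therefore reliable, and an element can be found with $O(\log n)$ queries. We then show that $O(n)$ found elements suffice for the entire optimization.

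\paragraph{Beyond worst-case analysis}
Schwartzman also introduced smoothed models, with a parameter $\phi$, in which uniform sampling needs no preprocessing and makes $\widetilde O(k^2n/\phi)$ queries. In Section~\ref{sec:smoothed} we reduce this to $O((n+k/\phi)\log n)$.

\subsection{The element sampling algorithm}

\paragraph{Theoretical results}
Our two main theorems are compared with earlier bounds in Table~\ref{tab}. Throughout, $0<\eps\le1/10$.

\begin{theorem}\label{thm:upper}
For sums of non-negative submodular functions there are algorithms with the following guarantees.
\begin{enumerate}
\item Without constraints: ratio $1/2-\eps$, with $O(N\log(1/\eps))+n\log n\cdot\poly(1/\eps)$ queries.
\item Under a cardinality constraint: ratio $1/\e-\eps$, and $1-1/\e-\eps$ if the summands are monotone, with the same number of queries.
\item Under a matroid constraint: the ratios of item 2, with $(N+n)\cdot\poly(\log(Nn)/\eps)$ queries.
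\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
For every $\alpha\in(0,1]$ there is $c>0$ such that, for large $n$, every $\alpha$-approximation makes at least $c(N+n\log n)$ queries in each of the following settings, even if all summands take values in $\{0,1\}$.
\begin{enumerate}
\item The summands are monotone, $N\ge n$, and the constraint is $|S|\le k$ for any given $1\le k\le cn$.
\item There is no constraint, $\alpha>1/4$, and $N\ge n/c$.
\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
 & Summands & Worst case & Smoothed (monotone)\\ \hline
Sampling greedy on $F$ \cite{BFS15,MBKVK15} & general & $O(Nn)$ & $O(Nn)$\\ \hline
Greedy on a sparsifier \cite{KK24,Sch24} & monotone & $O(Nn)+\widetilde O(k^3n^2)$ & $\widetilde O(k^3n/\phi)$\\ \hline
Mini-batch greedy \cite{Sch24} & monotone & $O(Nn)+\widetilde O(k^2n^2)$ & $\widetilde O(k^2n/\phi)$\\ \hline
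\textbf{Our algorithm} & general & $O(N+n\log n)$ & $O((n+k/\phi)\log n)$\\ \hline
\textbf{Our lower bound} & monotone & $\Omega(N+n\log n)$ & \\ \hline
\end{tabular}
\caption{Queries under a cardinality constraint for fixed $\eps$, including preprocessing. The second and third rows succeed with high probability. Their $\widetilde O$ terms drop by a factor of $k$ if, as here, a guarantee in expectation is enough.}
\label{tab}
\end{table}

\paragraph{Notation}
Let $t^+=\max\{t,0\}$. For $z\in[0,1]^E$, the random set $S\sim z$ contains each $e$ independently with probability $z_e$. The multilinear extension of a set function $h$ is $h(z)=\E_{S\sim z}h(S)$. With $\Delta_eh(S)=h(S+e)-h(S-e)$ we have $\partial_eh(z)=\E\,\Delta_eh(S)$. If $h$ is submodular, this derivative is non-increasing in $z$.

We call $h$ \emph{capped} if $h=\min\{f,u\}$ for a non-negative submodular $f$ and some $u\in[0,\infty]$. A capped function need not be submodular. Its complement $\bar h(S)=h(E\setminus S)$ is also capped. Caps are needed because $O(1)$ queries may underestimate the maximum of a summand.

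\paragraph{Finding helpful elements}
Given $S$ and candidates $R\subseteq E\setminus S$, Algorithm~\ref{alg:find} reports each candidate with probability nearly proportional to the positive part of its marginal.

\begin{algorithm}[h]
\DontPrintSemicolon
Draw $\tau\in(0,u]$ and a label in $[0,1)$ for each $e\in R$, uniformly and independently\;
A \emph{bucket of level $d$} consists of the elements whose labels begin with a given string of $d$ bits\;
Let $d_0$ be the least integer with $2^{d_0}\ge 4(1+h(S)/\tau)/\eta$\;
Put the non-empty buckets of level $d_0$ in a queue\;
\ForEach{bucket $B$ taken from the queue}{
\lIf{$B=\{e\}$ and $h_S(e)\ge\tau$}{report $e$}
\lIf{$|B|>1$ and $h_S(B)\ge\tau/2$}{enqueue its non-empty sub-buckets of the next level}
}
\caption{Find$(h,u,S,R,\eta)$}\label{alg:find}
\end{algorithm}

\paragraph{Meta algorithm}
All of our upper bounds use one procedure. Its input is a sum $H=\sum_ih^i$ of capped functions, a polytope $P\subseteq[0,1]^E$, and a partition of $E$ into classes $E_1,\dots,E_L$. Except for general matroids, $L=1$. Class $j$ has a number $k_j\in[1,n]$ and sampling weights $u_{ij}\ge0$ with sum $U_j=\sum_iu_{ij}$.

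For each $x\in P$ and each class $j$ we are given a distribution over \emph{probes} $(z,c)\in[0,1]^E\times[1/8,1]^E$. These define a vector field
\[
g_e(x)=\E_{(z,c)}\big[c_e\,\partial_eH(z)\big]\qquad(e\in E_j).
\]
For parameters $\nu\ge n$, $\kappa\ge1$ and $V>0$, we require the following for every class $j$, every $x\in P$, and every probe for $x$ and $j$.
\begin{itemize}
\item[(C1)] $\sum_{e\in E_j}x_e\le k_j$, and $(k_j/\nu)\one_{E_j}\in P$.
\item[(C2)] $x_e/\kappa\le z_e\le1-1/\kappa$ for all $e\in E_j$.
\item[(C3)] $|\Delta_eh^i(S)|\le u_{ij}$ for all $i$, all $e\in E_j$ and all $S\subseteq\mathrm{supp}(z)$.
\item[(C4)] $H(z)\le\min\{V,k_jU_j\}$, and $k_jU_j\le\nu V$.
\end{itemize}
The algorithm does not know $V$. Set $\eta=\eps/(20\kappa^2L)$ and
\[
r_j=k_j\ln\frac{\e n}{k_j},\quad W=\sum_jr_jU_j,\quad
\psi_j(t)=t\ln t-t-4r_j\sqrt{\frac{t}{nk_j}},\quad
\Psi(x)=\sum_j\frac1{r_j}\sum_{e\in E_j}\psi_j(x_e).
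\]
Note that $k_j\le r_j\le n$. Algorithm~\ref{alg:meta} is mirror ascent with the divergence $D_\Psi(y,x)=\Psi(y)-\Psi(x)-\ip{\nabla\Psi(x)}{y-x}$. It rarely offers an element with small $x_e$ as a candidate. This saves a logarithmic factor, and the square root in $\psi_j$ compensates for the added variance.

\begin{algorithm}[h]
\DontPrintSemicolon
$x^1\gets\arg\min_{x\in P}\Psi(x)$\;
\For{$t=1,2,\dots$}{
Draw $j$ with probability $r_jU_j/W$, and then $i$ with probability $u_{ij}/U_j$\;
Draw a probe $(z,c)$ for $x^t$ and $j$, and a set $S\sim z$\;
Put each $e\in E_j\setminus S$ in $R$ independently with probability $\pi_e=\big(1+r_j/\sqrt{nk_jx^t_e}\big)^{-1}$\;
$Z^+\gets$ Find$(h^i,u_{ij},S,R,\eta)$ and $Z^-\gets$ Find$(\bar h^i,u_{ij},E\setminus S,S\cap E_j,\eta)$\;
$\hat g_e\gets c_e/(\pi_e(1-z_e))$ on $Z^+$, \ $\hat g_e\gets-c_e/z_e$ on $Z^-$, \ and $\hat g_e\gets0$ elsewhere\;
$x^{t+1}\gets\arg\max_{y\in P}\{(\eta/r_j)\ip{\hat g}{y}-D_\Psi(y,x^t)\}$\;
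}
\caption{Element sampling}\label{alg:meta}
\end{algorithm}

The convex programs in Algorithm~\ref{alg:meta} use no queries, and we treat them as solved exactly. Section~\ref{sec:analysis} proves the following.

\begin{theorem}\label{thm:meta}
Under (C1)--(C4), with $\nu\log n\cdot\poly(\kappa L/\eps)$ queries one can sample a point of $P$ that is within total variation distance $\eps$ of a random $x\in P$ satisfying
\[
\E\ip{g(x)}{o-x}\le\eps V\qquad\text{for every }o\in P.
\]
\end{theorem}

We derive Theorem~\ref{thm:upper} by choosing probes, in Section~\ref{sec:approx} for items 1 and 2 and in Appendix~\ref{sec:matroids} for item 3. Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}.

\subsection{Related work}

\paragraph{Sublinear algorithms}
For coverage functions, $\widetilde O(n)$ sampled incidences are enough for maximization \cite{BEM17}, and reverse sampling for influence maximization is similar in spirit \cite{BBCL14}. These methods can list the sets covering a point, which a value oracle does not do. Dyadic group testing is a standard way to find heavy items \cite{CM05}. For a single monotone function, Terao \cite{Ter26} gives a nearly linear query algorithm under a matroid constraint. Unlike that work, we do not count independence queries.

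\paragraph{Gradient methods}
Stochastic mirror ascent was applied to submodular maximization in \cite{HSK17}. Averaging gradients along a path to improve the ratio comes from \cite{FW14,ZDCHY22}. Inequality \eqref{eq:card} below is a form of the measured continuous greedy analysis \cite{FNS11}, as used for online optimization in \cite{Lu26}. Inequality \eqref{eq:usm} is a continuous form of the double greedy analysis \cite{BFNS15}. We claim no novelty for these inequalities on submodular functions; see \cite{AL26} for recent work of this kind. Square-root regularizers, alone or added to an entropy, come from the bandit literature \cite{AB09,ZLW19}.

\paragraph{Lower bounds}
Our argument is modeled on data processing bounds for distributed estimation \cite{BGMNW16}. The factor $\log n$ comes from a version of the Kearns--Saul inequality \cite{KS98}.

\section{Analysis of the element sampling algorithm}\label{sec:analysis}
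We use only two properties of capped functions.

\begin{lemma}\label{lem:capped}
Let $h$ be capped and $T\subseteq E$.
(a) For disjoint sets $B_1,\dots,B_m$ we have $\sum_l(h(T)-h(T\cup B_l))^+\le h(T)$.
(b) For every $B$ we have $h_T(B)\le\sum_{e\in B}h_T(e)^+$.
\end{lemma}
\begin{proof}
Let $h=\min\{f,u\}$. For (a), discard the zero terms and assume that $m\ge1$ terms remain. For these, $h(T\cup B_l)=f(T\cup B_l)$. Submodularity gives $0\le f(T\cup\bigcup_lB_l)\le f(T)+\sum_lf_T(B_l)$. Hence $\sum_lh(T\cup B_l)\ge(m-1)f(T)\ge(m-1)h(T)$, which is the claim.

For (b), the left side is non-positive if $f(T)\ge u$. Otherwise it equals $\min\{f_T(B),u-f(T)\}$, which is at most $\sum_{e\in B}\min\{f_T(e)^+,u-f(T)\}$.
\end{proof}

\begin{lemma}\label{lem:find}
Let $h$ be capped, with $h_S(e)\le u$ for all $e\in R$. Algorithm~\ref{alg:find} reports each $e\in R$ with probability between $(1-\eta)h_S(e)^+/u$ and $h_S(e)^+/u$. Its expected number of queries is
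\[
O\Big(\frac1\eta+\frac{\log n}{u}\Big(\frac{h(S)}{\eta}+\sum_{e\in R}h_S(e)^+\Big)\Big).
\]
\end{lemma}
\begin{proof}
Let $\delta=h_S(e)$. The element is never reported when $\tau>\delta$, so fix $\tau\le\delta$ and the labels of $R-e$. If $e$ is missed, then at some level $d\ge d_0$ its bucket $B$ has $h_S(B)<\tau/2$, and so $h(S+e)-h(S\cup B)>\delta/2$.

Apply Lemma~\ref{lem:capped}(a) to $T=S+e$ and the level-$d$ buckets of $R-e$. At most $2h(S+e)/\delta\le2(1+h(S)/\tau)$ of them cause such a drop. The label of $e$ is uniform, so $e$ is missed with probability at most $\sum_{d\ge d_0}2^{1-d}(1+h(S)/\tau)\le\eta$. Averaging over $\tau$ proves the first claim.

Put $w=8h(S)/\eta$. The queue starts with at most $8/\eta+\min\{n,w/\tau\}$ buckets. If $0<w\le nu$, then
\[
\E\min\{n,w/\tau\}=\frac wu\Big(1+\ln\frac{nu}{w}\Big)\le1+\frac wu(1+\ln n),
\]
and the final bound is trivial for other $w$.

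Every other tested bucket is one of at most two children of a bucket $B$ with $|B|>1$ and $h_S(B)\ge\tau/2$. For fixed labels, Lemma~\ref{lem:capped}(b) bounds the probability of the last inequality by $(2/u)\sum_{e\in B}h_S(e)^+$. The expected number of levels at which a given element shares its bucket is at most $\sum_{d\ge0}\min\{1,n2^{-d}\}=O(\log n)$. Summing over the buckets proves the second claim.
\end{proof}

We now assume (C1)--(C4). Split $\partial_eH(z)=a_e(z)-b_e(z)$, where
\[
a_e(z)=\sum_i\E_{S\sim z}(\Delta_eh^i(S))^+,\qquad b_e(z)=\sum_i\E_{S\sim z}(-\Delta_eh^i(S))^+.
\]
The variable $\Delta_eh^i(S)$ is independent of whether $e\in S$. So Lemma~\ref{lem:capped}(a), applied with singletons to $\bar h^i$ and to $h^i$, gives
\begin{equation}\label{eq:mass}
\sum_ez_ea_e(z)\le H(z),\qquad\sum_e(1-z_e)b_e(z)\le H(z).
\end{equation}
Write $g(x)=\bar a(x)-\bar b(x)$, with $\bar a_e=\E[c_ea_e(z)]$ and $\bar b_e=\E[c_eb_e(z)]$. By \eqref{eq:mass}, (C2) and (C4), every probe of class $j$ has $\sum_{e\in E_j}x_ea_e(z)\le\kappa V$ and $\sum_{e\in E_j}b_e(z)\le\kappa V$. Therefore
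\begin{equation}\label{eq:ab}
\ip{\bar a(x)}{x}\le\kappa LV,\qquad\|\bar b(x)\|_1\le\kappa LV.
\end{equation}
If $W=0$ then $g=0$ and there is nothing to prove. Otherwise we may replace $V$ by $\min\{V,W\}$, which preserves (C4). Let $T_0=\lceil W/(\eta^2V)\rceil\le2W/(\eta^2V)$.

\begin{lemma}\label{lem:regret}
For every $T\ge T_0$ and $o\in P$ we have $\frac1T\sum_{t\le T}\E\ip{g(x^t)}{o-x^t}\le\eps V$.
\end{lemma}
\begin{proof}
The iterates have positive coordinates, since $\psi_j'(t)\to-\infty$ as $t\to0$ and $P$ contains a positive point by (C1). The function $-\psi_j$ is concave and increasing on $[0,1]$ and vanishes at $0$. Jensen's inequality and (C1) give $-\sum_{e\in E_j}\psi_j(x_e)\le-n\psi_j(k_j/n)=5r_j$. Thus $-5L\le\Psi\le0$ on $P$, and $D_\Psi(o,x^1)\le5L$.

Consider a step with class $j$, and write $x=x^t$ and $x'=x^{t+1}$. The optimality condition for $x'$ yields
\begin{equation}\label{eq:step}
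\frac{\eta}{r_j}\ip{\hat g}{o-x}\le D_\Psi(o,x)-D_\Psi(o,x')+\Big[\frac{\eta}{r_j}\ip{\hat g}{x'-x}-D_\Psi(x',x)\Big].
\end{equation}
We maximize the bracket over $x'\ge0$, one coordinate at a time. For $e\in E_j$ we have $\psi_j''(x_e)=1/(x_e\pi_e)$, and $\psi_j''\ge1/(3x_e\pi_e)$ on $(0,2x_e]$. Also $\eta\hat g_e\le\eta\kappa/\pi_e<1/(3\pi_e)$. The maximum therefore lies in $[0,2x_e]$, and it is at most $3\eta^2x_e\pi_e\hat g_e^2/(2r_j)$. The other coordinates contribute at most zero.

Condition on $x$, $j$ and the probe. By Lemma~\ref{lem:find} and (C3), the disjoint events $e\in Z^+$ and $e\in Z^-$ have probabilities
\[
\pi_e(1-z_e)a_e(z)/U_j\qquad\text{and}\qquad z_eb_e(z)/U_j,
\]
each multiplied by a factor in $[1-\eta,1]$. Using (C2) and \eqref{eq:mass},
\[
U_j\sum_{e\in E_j}x_e\pi_e\E\hat g_e^2\le\sum_{e\in E_j}x_e\Big(\frac{a_e(z)}{1-z_e}+\frac{b_e(z)}{z_e}\Big)\le2\kappa^2V.
\]
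Averaging over $j$, the bracket has expectation at most $3\eta^2\kappa^2LV/W$.

The same probabilities show that $\E[\hat g/r_j\mid x]=(a'-b')/W$, where $(1-\eta)\bar a\le a'\le\bar a$ and $(1-\eta)\bar b\le b'\le\bar b$. By \eqref{eq:ab},
\[
\ip{a'-b'}{o-x}\ge(1-\eta)\ip{g(x)}{o-x}-\eta\ip{\bar b}{o}-\eta\ip{\bar a}{x}\ge(1-\eta)\ip{g(x)}{o-x}-2\eta\kappa LV.
\]
Sum \eqref{eq:step} over $t\le T$, take expectations, and multiply by $W/(\eta T)$:
\[
\frac{1-\eta}{T}\sum_{t\le T}\E\ip{g(x^t)}{o-x^t}\le\frac{5LW}{\eta T}+3\eta\kappa^2LV+2\eta\kappa LV\le10\eta\kappa^2LV=\frac{\eps V}{2}.\qedhere
\]
\end{proof}

A step is expensive when many elements have large marginals. This cannot happen often, because a point spread over all elements would then violate Lemma~\ref{lem:regret}.

\begin{lemma}\label{lem:cost}
The first $T_0$ steps make $O(\eta^{-3}L\nu\log n)$ queries in expectation.
\end{lemma}
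\begin{proof}
By Lemma~\ref{lem:find}, a step from $x$ has expected cost
\[
O\Big(\frac1\eta+\frac{\log n}{W}\sum_jr_j\Big(\frac V\eta+\E\sum_{e\in E_j}\big(\pi_ea_e(z)+b_e(z)\big)\Big)\Big).
\]
We have $r_j\le n$, $\E a_e(z)\le8\bar a_e$, and $r_j\pi_e\le\sqrt{nk_jx_e}\le k_j+nx_e$. Let $o=\frac1L\sum_j(k_j/\nu)\one_{E_j}$, which lies in $P$. With the bounds preceding \eqref{eq:ab}, the cost is
\[
O\Big(\frac1\eta+\frac{L\log n}{W}\Big(\frac{nV}{\eta}+\nu\ip{\bar a(x)}{o}\Big)\Big).
\]
By \eqref{eq:ab}, $\ip{\bar a(x)}{o}\le\ip{g(x)}{o-x}+2\kappa LV$. Lemma~\ref{lem:regret} then gives $\sum_{t\le T_0}\E\ip{\bar a(x^t)}{o}\le3\kappa LVT_0\le VT_0/\eta$. Finally, $T_0V/W\le2/\eta^2$, and $W/V\le L\nu\ln(\e n)$ by (C4).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:meta}}]
It remains to choose the number of steps without knowing $V$. Let $m=\lceil2/\eps\rceil$, and let $Q$ be $2m/\eps$ times the bound of Lemma~\ref{lem:cost}. Run Algorithm~\ref{alg:meta} independently $m+1$ times, stopping each run after $Q$ queries. Let $T$ be the least number of steps completed by any of the first $m$ runs. Return a uniformly random point among $x^1,\dots,x^T$ of the last run. If $T=0$ or the last run completed fewer than $T$ steps, return $x^1$.

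By Markov's inequality and a union bound, $T<T_0$ has probability at most $\eps/2$. By symmetry, the last run completes fewer than $T$ steps with probability at most $1/(m+1)\le\eps/2$. Outside these events the output agrees with a uniform choice among the first $\max\{T,T_0\}$ iterates of an unstopped last run. As $T$ is independent of that run, Lemma~\ref{lem:regret} applies to this choice.
\end{proof}

\section{Approximation guarantees}\label{sec:approx}
We use three known facts about a non-negative submodular function $f$.
\begin{itemize}
\item[(F1)] A uniformly random set has expected value at least $\frac14\max_Sf(S)$ \cite{FMV11}.
\item[(F2)] If a random set $S$ contains each element with probability at most $q$, then $\E f(T\cup S)\ge(1-q)f(T)$ for every $T$ \cite{BFNS14}.
\item[(F3)] A point $y$ of a matroid polytope can be rounded, without evaluating $f$, to a random independent set of expected value at least $f(y)$ \cite{CVZ10}.
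\end{itemize}
In particular $F(y)\le\OPT$ on the polytope of feasible sets.

\paragraph{Preprocessing}
The following lemma supplies the sampling weights.

\begin{lemma}\label{lem:weights}
Let $X\subseteq E$ be a union of $\chi$ feasible sets, and let $M_i=\max_{S\subseteq X}f^i(S)$. Then $\sum_iM_i\le4\chi\OPT$. With $O(N\log(1/\delta))$ queries we can find numbers $0\le u_i\le8M_i$ such that $\Pr[u_i<M_i]\le\delta$ for each $i$.
\end{lemma}
\begin{proof}
Let $S$ be a uniform subset of $X$. By (F1) and subadditivity, $\sum_iM_i\le4\E F(S)\le4\chi\OPT$. Since $f^i(S)\le M_i$, (F1) also gives $\Pr[f^i(S)\ge M_i/8]\ge1/7$. Let $u_i$ be $8$ times the largest of $O(\log(1/\delta))$ independent samples of $f^i(S)$.
\end{proof}

In this section we apply the lemma with $X=E$ and $\delta=\eps^2$, and set $h^i=\min\{f^i,u_i\}$ and $U=\sum_iu_i$. Call $i$ \emph{good} if $u_i\ge M_i$, so that $h^i=f^i$, and \emph{bad} otherwise. Take $L=1$, $k_1=k$, $V=\OPT$, $\nu=64n$ and $P=\{x\in[0,1]^E:\sum_ex_e\le k\}$. The unconstrained case is $k=n$.

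Conditions (C1) and (C3) are immediate. We have $H\le\min\{F,U\}$ and $kU\le32k\lceil n/k\rceil\OPT\le\nu V$, so (C4) holds whenever the probe points lie in $P$. The output value lies in $[0,\OPT]$, so the total variation error in Theorem~\ref{thm:meta} costs at most $\eps\OPT$. We prove the ratios up to $O(\eps)$, which suffices after rescaling $\eps$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}, item 1}]
For $x\in P$ let $y=\frac14\one+\frac12x$, and consider the paths $z^-(s)=sy$ and $z^+(s)=\one-s(\one-y)$. Draw $s$ uniformly from $[\eps,1]$. The probe is $(z^-(s),\one-y)$ or $(z^+(s),y)$, each with probability $1/2$. Then (C2) holds with $\kappa=4/\eps$. We obtain $x$ from Theorem~\ref{thm:meta} and return $S\sim y$.

Define
\[
A_e=\int_\eps^1\partial_eF(z^-(s))\,ds,\qquad B_e=\int_\eps^1\partial_eF(z^+(s))\,ds,\qquad w_e=(1-y_e)A_e+y_eB_e.
\]
Submodularity gives $A\ge B$. Integrating along the two paths and using $F\ge0$ gives $\ip{y}{A}\le F(y)$ and $-\ip{\one-y}{B}\le F(y)$. The point $o(s)=(1-s)\one_{S^*}+sy$ lies between $z^-(s)$ and $z^+(s)$, so
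\[
F(o(\eps))-F(y)\le\sum_{e\in S^*}(1-y_e)A_e-\sum_{e\notin S^*}y_eB_e=\ip{w}{\one_{S^*}-x}+\sum_e(x_ew_e-y_eB_e).
\]
Substituting $x_e=2y_e-\frac12$ shows that
\[
x_ew_e-y_eB_e=\tfrac12y_eA_e-\tfrac12(1-y_e)B_e-2(y_e-\tfrac12)^2(A_e-B_e).
\]
The last sum is therefore at most $F(y)$. Applying (F2) to $F$ and to its complement gives $F(o(\eps))\ge(1-\eps)^2\OPT$. Hence
\begin{equation}\label{eq:usm}
(1-\eps)^2\OPT\le2F(y)+\ip{w}{\one_{S^*}-x}.
\end{equation}

If all indices are good, then $w=2(1-\eps)g(x)$. In general, all probe coordinates lie in $[1/\kappa,1-1/\kappa]$. So by \eqref{eq:mass} for a single function, both $\nabla f^i$ and $\nabla h^i$ have $\ell_1$ norm at most $2\kappa M_i$ at a probe. Thus $\|w-2(1-\eps)g(x)\|_1\le8\kappa\sum_{i\text{ bad}}M_i$, which has expectation at most $32\kappa\eps^2\OPT=O(\eps)\OPT$. Taking expectations in \eqref{eq:usm} and applying Theorem~\ref{thm:meta} gives $\E F(y)\ge(1/2-O(\eps))\OPT$.
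\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}, item 2}]
For $x\in P$ let $z_e(s)=1-\e^{-sx_e}$, so that $z(s)\le x$. Draw $s$ uniformly from $[\eps,1]$ and use the probe $z(s)$ with $c_e=\e^{s-1}(1-z_e(s))\ge\e^{-2}>1/8$. Then (C2) holds with $\kappa=2/\eps$. We obtain $x$ from Theorem~\ref{thm:meta} and round $y=z(1)$ by (F3).

Since $z_e'(s)=x_e(1-z_e(s))$, integration by parts gives
\[
(1-\eps)\ip{g(x)}{x}=\int_\eps^1\e^{s-1}\frac{d}{ds}H(z(s))\,ds\le H(y)-\int_\eps^1\e^{s-1}H(z(s))\,ds.
\]
Since $(1-z_e)\partial_eH(z)=\E_{S\sim z}H_S(e)$, we also have
\[
(1-\eps)\ip{g(x)}{\one_{S^*}}=\int_\eps^1\e^{s-1}\sum_i\E_{S\sim z(s)}\sum_{e\in S^*}h^i_S(e)\,ds.
\]
For bad $i$, the innermost sum is at least $-h^i(S)$ by Lemma~\ref{lem:capped}(a). For good $i$, it is at least $f^i(S\cup S^*)-h^i(S)$ by submodularity. Moreover $\E f^i(S\cup S^*)\ge\theta(s)f^i(S^*)$, where $\theta(s)=\e^{-s}$ by (F2), and $\theta(s)=1$ for monotone summands. Subtracting the two displays and using $H\le F$,
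\begin{equation}\label{eq:card}
\int_\eps^1\e^{s-1}\theta(s)\,ds\cdot\sum_{i\text{ good}}f^i(S^*)\le F(y)+(1-\eps)\ip{g(x)}{\one_{S^*}-x}.
\end{equation}
The integral is at least $1/\e-\eps$ in general and at least $1-1/\e-\eps$ in the monotone case. The sum has expectation at least $(1-\eps^2)\OPT$. Theorem~\ref{thm:meta} bounds the expectation of the last term.
\end{proof}

\section{Lower bounds}\label{sec:lower}
In the hard instances every summand depends on a few random elements, and the valuable elements occur more often than the others. Learning which elements these are costs $\Omega(\log n)$ bits per useful observation.

Let $X$ be a matrix of independent bits. Given a set $\Theta$ of columns, an entry has mean $Dq$ if its column is in $\Theta$, and mean $q$ otherwise. Here $D\ge1$ and $Dq\le1/4$. Fix a deterministic algorithm that makes at most $Q$ adaptive queries, each a Boolean function of one row. Let $P_\Theta$ be the law of its transcript $\Pi$.

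\begin{lemma}\label{lem:info}
For every $\Theta$,
\[
\sum_{j\notin\Theta}\KL(P_\Theta\,\|\,P_{\Theta+j})\le K:=\frac{2D^2Q}{\ln(1/q)-1}.
\]
\end{lemma}
\begin{proof}
All expectations are under $\Theta$. Fix $j\notin\Theta$, and let $\rho_{ij}=\Pr[X_{ij}=1\mid\Pi]$ and $b=(D-1)/(1-q)$. On matrices, the likelihood ratio of $\Theta+j$ to $\Theta$ is $\prod_i(1+b(X_{ij}-q))$. The matrices with a given transcript form a product set over the rows, so the rows remain independent given $\Pi$. On transcripts the ratio is therefore $\prod_i(1+\xi_i)$, where $\xi_i=b(\rho_{ij}-q)$.

We have $\xi_i\ge-1/3$, $\E\xi_i=0$ and $b^2\le2D^2$. Since $-\ln(1+\xi)\le-\xi+\xi^2$ for $\xi\ge-1/3$,
\[
\KL(P_\Theta\,\|\,P_{\Theta+j})\le2D^2\sum_i\E(\rho_{ij}-q)^2.
\]
The binary divergence $\mathrm{kl}(\rho,q)$ has second derivative at least $1/\rho$ in $\rho$. Taylor's formula gives
\[
\mathrm{kl}(\rho,q)\ge(\rho-q)^2\int_0^1\frac{1-t}{q+t}\,dt\ge(\rho-q)^2(\ln(1/q)-1).
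\]
Finally, $\E\,\mathrm{kl}(\rho_{ij},q)$ is the mutual information $I(X_{ij};\Pi)$. The entries are independent, so $\sum_{i,j}I(X_{ij};\Pi)\le I(X;\Pi)\le Q$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
We prove the bounds $\Omega(N)$ and $\Omega(n\log n)$ separately. In each case the input is random, so by averaging we may fix the coins of the algorithm. Summands that we do not define are zero.

\paragraph{The term $N$}
Choose one index $i$ uniformly. For item 1, let $f^i(S)$ indicate that $v\in S$, for a uniform element $v$. For item 2, let it indicate that $v\in S$ and $v'\notin S$, for uniform distinct $v,v'$. In both cases $\OPT=1$. The algorithm queries $f^i$ with probability at most $Q/N$, and otherwise returns a fixed set. Its expected value is thus at most $Q/N+k/n$ in item 1, and at most $Q/N+\frac{n}{4(n-1)}$ in item 2. Hence $Q=\Omega(N)$.

\paragraph{The term $n\log n$ in item 1}
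Let $D=48/\alpha$, $\Lambda=\ln(\e n/k)$ and $q=\Lambda/n$. Take $c\le\alpha/48$ so small that $k\le cn$ implies $kDq\le1/4$. The matrix has $n$ rows and one column per element. Each column is in $\Theta$ independently with probability $k/n$. Let $f^i(S)=\max_{e\in S}X_{ie}$, with $f^i(\emptyset)=0$.

The variable $|\Theta|$ has mean $k$ and variance at most $k$, so $\E\min\{k,|\Theta|\}\ge k-\sqrt k/2\ge k/2$. A set of $m\le k$ columns of $\Theta$ has expected value $n(1-(1-Dq)^m)\ge D\Lambda m/2$. Hence $\E\,\OPT\ge Dk\Lambda/4$.

Let $S$ be the output. Let $d_e$ be the sum of column $e$, and let $\mu_e\in\{\Lambda,D\Lambda\}$ be its mean given $\Theta$. Then
\[
F(S)\le\sum_{e\in S}d_e\le\sum_{e\in S}(2\mu_e+\Lambda)+\sum_{e\in E}\exp(d_e-2\mu_e-\Lambda).
\]
Since $\E[\exp(d_e)\mid\Theta]\le\exp((\e-1)\mu_e)$, the last sum has mean at most $n\e^{-\Lambda}\le k$. So $\E F(S)\le4k\Lambda+2D\Lambda\,\E|S\cap\Theta|$. By Pinsker's inequality, Cauchy--Schwarz and Lemma~\ref{lem:info},
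\[
\E|S\cap\Theta|=\frac{k/n}{1-k/n}\,\E_\Theta\sum_{e\notin\Theta}P_{\Theta+e}[e\in S]\le\frac{2k}{n}\big(k+\sqrt{nK}\big).
\]
The guarantee $\E F(S)\ge\alpha\,\E\,\OPT$ now gives $\alpha\le16/D+16k/n+16\sqrt{K/n}$. Thus $K\ge(\alpha/48)^2n$. As $\ln(1/q)-1=\Omega(\log n)$, we get $Q=\Omega(n\log n)$.

\paragraph{The term $n\log n$ in item 2}
Let $\gamma>0$ be a small constant, $D=\gamma^{-2}$ and $q=\gamma^2/n$. The matrix has $M=\lceil n/\gamma^6\rceil$ rows and column set $E\times\{1,2\}$. Each column is in $\Theta$ independently with probability $\gamma$. Let $f^i(S)$ indicate that row $i$ has a one in $S\times\{1\}$ and a one in $(E\setminus S)\times\{2\}$. This is the cut function of a directed hyperedge, which is submodular.

Let $m_1(S)$ and $m_2(S)$ count the columns of $\Theta$ in these two sets. Call $S$ \emph{aligned} if $m_1+m_2>(1+\gamma)\gamma n$. A set that is not aligned satisfies
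\[
\E[f^i(S)\mid\Theta]\le(m_1/n+\gamma^2)(m_2/n+\gamma^2)\le\gamma^2(1+3\gamma)^2/4.
\]
With probability $1-o(1)$, the set $O=\{e:(e,1)\in\Theta\}$ has $m_1,m_2\ge(1-2\gamma)\gamma n$. In that case
\[
\E[f^i(O)\mid\Theta]\ge\big(1-\e^{-(1-2\gamma)\gamma}\big)^2\ge\gamma^2(1-3\gamma)^2.
\]
By Hoeffding's inequality, with probability $1-o(1)$ all $2^n$ values $F(S)/M$ are within $\gamma^3$ of their means given $\Theta$. On these events every set that is not aligned has value at most $(1/4+O(\gamma))\OPT$. We fixed the coins so that $\E[F(S)/\OPT]\ge\alpha$, reading $0/0$ as $1$. For small $\gamma$, the output must therefore be aligned with probability $\Omega(1)$.

Let $\theta_j$ indicate that $j\in\Theta$. These bits are independent, so
\[
I(\Theta;\Pi)\le\sum_jI(\theta_j;\Pi\mid\theta_{-j})\le\E_\Theta\sum_{j\notin\Theta}\KL(P_\Theta\,\|\,P_{\Theta+j})\le K.
\]
The middle step bounds each information by the average divergence from the law with $\theta_j=1$. A fixed set is aligned with probability at most $\exp(-\gamma^3n/3)$, by a Chernoff bound. By data processing, the output is aligned with probability at most $(K+1)/(\gamma^3n/3)$. Hence $K=\Omega(n)$ and $Q=\Omega(n\log n)$.
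\end{proof}

\section{Smoothed analysis}\label{sec:smoothed}
In both smoothed models of \cite{Sch24} the summands are monotone, with $f^i(\emptyset)=0$ and $f^i(e)\le1$. It is shown there that $\OPT\ge\phi N/2$ with high probability. These are the only properties we need.

\begin{theorem}
Under these assumptions, and given $\phi$, sampling the summands uniformly achieves ratio $1-1/\e-\eps$ under a cardinality constraint. It needs no preprocessing and makes $(n+k/\phi)\log n\cdot\poly(1/\eps)$ queries.
\end{theorem}
\begin{proof}
Take $h^i=f^i$, sampling weights $u_i=1$, $V=\OPT$ and $\nu=n+2k/\phi$, with the probes used for item 2 of Theorem~\ref{thm:upper}. All marginals lie in $[0,1]$, which gives (C3). Condition (C4) follows from $\OPT\le kN\le\nu\OPT$. The derivation of \eqref{eq:card} applies with every index good, and Theorem~\ref{thm:meta} completes the proof.
\end{proof}

\paragraph{Discussion}
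Without constraints, ratio $1/4$ needs no queries, every constant ratio strictly between $1/4$ and $1/2$ needs $\Theta(N+n\log n)$ when $N/n$ is large enough, and every constant ratio above $1/2$ needs exponentially many. The monotone problem under a cardinality constraint is settled in the same sense.

Some questions remain. For non-monotone functions under constraints, ratios above $1/\e$ are known with polynomially many queries \cite{AL26}, and we do not match them. We have not optimized the dependence on $\eps$ or the logarithms for general matroids, and we do not treat $p$-systems.

\begin{thebibliography}{99}
\small
\bibitem{AL26} V. Aggarwal and Y. Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545, 2026.
\bibitem{AB09} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
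\bibitem{BCCHZ26} Z. Bao, D. Cai, X. Chen, Y. He and C. Zhang. Nearly optimal submodular sparsification, with and without cardinality constraints. arXiv:2606.20777, 2026.
\bibitem{BEM17} M. Bateni, H. Esfandiari and V. Mirrokni. Almost optimal streaming algorithms for coverage problems. SPAA, 2017.
\bibitem{BBCL14} C. Borgs, M. Brautbar, J. Chayes and B. Lucier. Maximizing social influence in nearly optimal time. SODA, 2014.
\bibitem{BGMNW16} M. Braverman, A. Garg, T. Ma, H. Nguyen and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.
\bibitem{BFNS14} N. Buchbinder, M. Feldman, J. Naor and R. Schwartz. Submodular maximization with cardinality constraints. SODA, 2014.
\bibitem{BFNS15} N. Buchbinder, M. Feldman, J. Naor and R. Schwartz. A tight linear time $(1/2)$-approximation for unconstrained submodular maximization. SIAM J. Comput., 2015.
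\bibitem{BFS15} N. Buchbinder, M. Feldman and R. Schwartz. Comparing apples and oranges: query tradeoff in submodular maximization. SODA, 2015.
\bibitem{CVZ10} C. Chekuri, J. Vondr\'ak and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. FOCS, 2010.
\bibitem{CM05} G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. J. Algorithms, 2005.
\bibitem{FMV11} U. Feige, V. Mirrokni and J. Vondr\'ak. Maximizing non-monotone submodular functions. SIAM J. Comput., 2011.
\bibitem{FNS11} M. Feldman, J. Naor and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. FOCS, 2011.
\bibitem{FW14} Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. SIAM J. Comput., 2014.
\bibitem{HSK17} H. Hassani, M. Soltanolkotabi and A. Karbasi. Gradient methods for submodular maximization. NeurIPS, 2017.
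\bibitem{KS98} M. Kearns and L. Saul. Large deviation methods for approximate probabilistic inference. UAI, 1998.
\bibitem{KK24} Y. Kenneth and R. Krauthgamer. Cut sparsification and succinct representation of submodular hypergraphs. ICALP, 2024.
\bibitem{KPS24} S. Khanna, A. Putterman and M. Sudan. Almost-tight bounds on preserving cuts in classes of submodular hypergraphs. ICALP, 2024.
\bibitem{Lu26} Y. Lu et al. Upper-linearizability of online non-monotone DR-submodular maximization over down-closed convex sets. 2026.
\bibitem{MBKVK15} B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondr\'ak and A. Krause. Lazier than lazy greedy. AAAI, 2015.
\bibitem{NW78} G. Nemhauser and L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. Math. Oper. Res., 1978.
\bibitem{RY22} A. Rafiey and Y. Yoshida. Sparsification of decomposable submodular functions. AAAI, 2022.
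\bibitem{Sch24} G. Schwartzman. Mini-batch submodular maximization. arXiv:2401.12478, 2024.
\bibitem{Ter26} T. Terao. Nearly-linear query algorithm for submodular maximization subject to a matroid constraint. arXiv:2611.05021, 2026.
\bibitem{ZDCHY22} Q. Zhang, Z. Deng, Z. Chen, H. Hu and Y. Yang. Stochastic continuous submodular maximization: boosting via non-oblivious function. ICML, 2022.
\bibitem{ZLW19} J. Zimmert, H. Luo and C.-Y. Wei. Beating stochastic and adversarial semi-bandits optimally and simultaneously. ICML, 2019.
\end{thebibliography}

\appendix
\section{Matroids}\label{sec:matroids}
Let $P$ be the independent set polytope of a matroid of rank $k$, with its loops deleted. The matroid may have both a part of high rank and a large part of low rank. These need different sampling rates, so we use several classes.

\paragraph{The classes}
Repeatedly remove a maximum independent set from the remaining elements. The sizes of the removed sets do not increase. Let $k_j=k/2^{j-1}$, and let $E_j$ be the union of the removed sets with size in $(k_j/2,k_j]$. There are $L=1+\lfloor\log_2k\rfloor$ classes, some possibly empty. The class $E_j$ has rank at most $k_j$, and $X_j=E_1\cup\dots\cup E_j$ is a union of at most $2n/k_j$ independent sets. So (C1) holds for every $\nu\ge2n$.

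\paragraph{Proof of Theorem~\ref{thm:upper}, item 3}
Let $\ell=\lceil1/\eps\rceil$ and $\beta=1/\ell$. We build a point $v$ in $\ell$ phases, starting from $v=0$. Phase $r$ chooses an independent set $I_r$ and replaces $v_e$ by $v_e+\beta(1-v_e)$ for $e\in I_r$. Thus $v\le\beta\sum_r\one_{I_r}$, and at the end we round $v\in P$ by (F3).

Fix the point $v$ at the start of phase $r$, and let $H(S)=\E_{S_0\sim v}F(S_0\cup S)$. This is the sum of the non-negative submodular functions $S\mapsto\Pr[S_0]f^i(S_0\cup S)$, each of which is evaluated by one query.

For each $j$, apply Lemma~\ref{lem:weights} to $X_j\cup\mathrm{supp}(v)$ with $\delta=\beta^2/(NL)$, obtaining numbers $u_{ij}$. Except with probability $\beta^2$, all of them bound the respective maxima, and we assume this. Give the term $(i,S_0)$ the weight $\Pr[S_0]u_{ij}$ in class $j$. Then
\[
k_jU_j\le32k_j(\ell+2n/k_j)\OPT\le\nu\OPT,\qquad\text{where }\nu=32(\ell+2)n.
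\]

For $x\in P$ let $y_e=\beta x_e/(1+\beta x_e)$. Let $z^j(s)$ equal $y$ on the classes before $j$, equal $sy$ on $E_j$, and vanish elsewhere. Put $\sigma=\beta^2/L$. The probe for class $j$ is $(z^j(s),\one-y)$, with $s$ uniform in $[\sigma,1]$.

Condition (C2) holds with $\kappa=2/(\sigma\beta)$. The probe is supported on $X_j$, which gives (C3) and $H(z^j(s))\le U_j$. Since $v+\beta x\in P$, we have $H(z)\le\OPT$ for all $z\le y$, so (C4) holds with $V=\OPT$.

Apply Theorem~\ref{thm:meta} with accuracy $\beta^2$ to get $x$, and let $I_r$ be the rounding of $y/\beta\in P$. The function $I\mapsto H(\beta\one_I)$ is submodular, and its multilinear extension at $y/\beta$ is $H(y)$. By (F3), the new value of $F(v)$ is at least $H(y)$ in expectation.

It remains to bound $H(y)$. Submodularity gives $g_e(x)\ge(1-y_e)\partial_eH(y)$, and so
\[
\ip{g(x)}{\one_{S^*}}\ge\E_{S\sim y}H(S\cup S^*)-H(y)\ge\theta_r\OPT-H(y).
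\]
Here $\theta_r=1$ for monotone summands. In general $\theta_r=(1-\beta)^r$ by (F2), because an element lies in $S_0\cup S$ with probability at most $1-(1-\beta)^r$.

Next, $\beta x_e(1-y_e)=y_e$, and (F2) gives $H(z^j(\sigma))\ge H(z^j(0))-\sigma\OPT$. Therefore
\[
\beta\ip{g(x)}{x}=\frac{1}{1-\sigma}\sum_j\big(H(z^j(1))-H(z^j(\sigma))\big)\le H(y)-F(v)+4\beta^2\OPT.
\]
Together, the last two displays give
\[
(1+\beta)H(y)\ge F(v)+\beta\theta_r\OPT-\beta\ip{g(x)}{\one_{S^*}-x}-4\beta^2\OPT.
\]

Let $\omega_r$ be the expectation of $F(v)/\OPT$ after phase $r$. The inner product, the total variation error and the failure of the weights each cost $O(\beta^2)\OPT$ in expectation. Hence $(1+\beta)\omega_r\ge\omega_{r-1}+\beta\theta_r-O(\beta^2)$, and
\[
\omega_\ell\ge\sum_{r=1}^{\ell}\beta\theta_r(1+\beta)^{-(\ell-r+1)}-O(\beta).
\]
The sum is at least $(1-\beta)^{\ell+1}=1/\e-O(\eps)$ in general. For monotone summands it equals $1-(1+\beta)^{-\ell}=1-1/\e-O(\eps)$.

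Each of the $\ell$ phases makes $O(NL\log(NL/\eps))$ queries for the weights and $n\log n\cdot\poly(L/\eps)$ queries in Theorem~\ref{thm:meta}. Rescaling $\eps$ completes the proof. \qed

\end{document}
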